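# A SHORT COMPLEXITY PROOF FOR A PRIMAL-DUAL INTERIOR-POINT ALGORITHM FOR LINEAR PROGRAMMING BASED ON HYPERBOLIC-LOGARITHMIC KERNEL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the iteration bounds of Guerdouh, Chikouche, Touil and Yassine (Kybernetika 59:827–860, 2023) for a primal-dual interior-point method (IPM) based on hyperbolic-logarithmic kernel functions (KFs). As in their analysis, the method starts from a strictly feasible point in a neighbourhood of the central path and takes the default step size. One argument treats every real parameter $p\ge1$ and gives smaller constants. For $p$ of order $\log n$, it yields the large-update bound $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$. The general growth and step-size theorems behind the original proof are both replaced by the fact that the derivative of the KF lies below its tangent lines and its asymptote.

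*Keywords:* linear programming, primal-dual interior-point methods, kernel function, complexity analysis

*Classification:* 90C05, 90C51

## 1. INTRODUCTION

IPMs for linear programming (LP) have been studied intensively since the work of Karmarkar [6]; see the monograph of Roos et al. [11]. With the logarithmic barrier, the classical bound for large-update methods is $\mathcal O(n\log\frac n\epsilon)$ iterations, where $n$ is the number of variables and $\epsilon$ is the accuracy. Peng et al. [9, 10] reduced it to $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ by means of self-regular KFs.

In 2004, Bai et al. [3] simplified this theory by developing a general scheme of analysis for eligible KFs. Amini and Peyghami [1] gave a simplified analysis for a particular family. Unified treatments for complementarity problems are due to Lesaja and Roos [7] and Darvay et al. [4].

Touil and Chikouche [12] introduced a hyperbolic-logarithmic KF in 2020. Guerdouh et al. [5] then studied a family of such functions with a parameter $p$. For $p=1$ they proved an explicit iteration bound [5, Theorem 3.18], which is $\mathcal O(n^{3/4}\log\frac n\epsilon)$ for large updates. For $p\ge2$ they obtained [5, Section 4]
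$$\mathcal O\Big(p\,n^{\frac{p+2}{2(p+1)}}\log\frac n\epsilon\Big)\qquad\text{and}\qquad\mathcal O\Big(p^2\sqrt n\log\frac n\epsilon\Big)$$
for large and small updates respectively.

Their proof imports its two main steps from [3]. The first bounds the growth of the barrier function by solving a constrained maximization problem and estimating an inverse of the KF. The second justifies the default step size through a chain of lemmas on a differential inequality and its worst case.

We prove the same bounds, for the same algorithm and default step size, without either result. The derivative $\psi'$ of the KF is concave. Its tangent at $1$ and its asymptote give the growth bounds by one integration. Its tangent at the point defining the default step shows that the whole step stays in a region where $\psi''$ is at most the reciprocal of the step size. Feasibility is then immediate, and Taylor's formula gives the decrease.

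The second argument is in the spirit of the analysis of gradient descent under generalized smoothness by Zhang et al. [13] and especially Li et al. [8, Lemma 3.3 and Remark 3.4]. There the Hessian is bounded in terms of the gradient on a ball containing the step. We also keep several standard devices of KF analysis, notably the exponential convexity of Peng et al. [10]. They are credited and proved where they occur, so that the proof depends on no cited result.

Section 2 describes the algorithm. Section 3 contains the whole proof. Section 4 specializes the parameters and recovers the statements of [5], and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones. Products, quotients, square roots and inequalities of vectors are taken componentwise.

## 2. PRELIMINARIES

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the pair of problems
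$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad(D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. The central path consists of the strictly feasible triples with $xs=\mu e$ for some $\mu>0$.

Fix a real number $p\ge1$. The KF of [5] is
$$\psi(t)=\frac{t^2-1}{2}+a\big(\coth^p(t)-\log t-\coth^p(1)\big),\qquad a=\frac{\sinh^2(1)}{\sinh^2(1)+p\coth^{p-1}(1)},\tag{1}$$
for $t>0$. For a strictly feasible triple and $\mu>0$, put
$$v=\sqrt{\frac{xs}{\mu}},\qquad\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad\delta=\|\nabla\Psi(v)\|.$$

The search direction solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\,\nabla\Psi(v).\tag{2}$$
This is system (9) of [5] in unscaled variables. It has a unique solution because $A\operatorname{diag}(x/s)A^T$ is positive definite. The first two equations give $\Delta x^T\Delta s=0$. Hence the scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and
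$$d_x+d_s=-\nabla\Psi(v),\qquad\|d_x\|^2+\|d_s\|^2=\delta^2.\tag{3}$$

**Algorithm 1.**

> **Input:** $\tau\ge1$, $0<\theta<1$, $\epsilon>0$, and a strictly feasible $(x,y,s)$ with $\Psi(v)\le\tau$ for $\mu=1$.
>
> **while** $n\mu\ge\epsilon$ (outer iteration)
>
> $\quad\mu:=(1-\theta)\mu$, and recompute $v$;
>
> $\quad$**while** $\Psi(v)>\tau$ (inner iteration)
>
> $\qquad$ solve (2) and choose a step size $\alpha$;
>
> $\qquad(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$, and recompute $v$.

The *default step size* of [3, 5] is
$$\bar\alpha=\frac1{\psi''(r)},\qquad\text{where }\psi'(r)=-2\delta.\tag{4}$$
In the notation of [5], $\delta=2\sigma$ and $r=\rho(2\sigma)$. As there, the cost of the algorithm is its total number of inner iterations.

## 3. ANALYSIS OF THE KERNEL FUNCTION

We write
$$\gamma=\frac{p+2}{2(p+1)}\in\Big(\frac12,\frac34\Big].$$
The only numerical facts needed in this section are $\sinh^2(1)<2$ and $\coth(1)<\frac43$.

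### 3.1. Some technical results

Differentiating (1) gives $\psi'(t)=t-h(t)$, where
$$h(t)=k(t)+\frac at,\qquad k(t)=\frac{ap\coth^{p-1}(t)}{\sinh^2(t)}=\frac{ap\coth^{p+1}(t)}{\cosh^2(t)}.\tag{5}$$
Both $k$ and $h$ are positive and decreasing. The choice of $a$ gives
$$h(1)=1,\qquad k(1)=1-a\ge\frac1{1+\sinh^2(1)}>\frac13.$$
Thus $\psi(1)=\psi'(1)=0$, and $\psi'$ increases from $-\infty$ to $0$ on $(0,1]$. For $\delta>0$, equation (4) therefore has a unique root $r$, and $r<1$. Differentiating once more,
$$\psi''(t)=1+k(t)\Big(\frac{p-1}{\sinh(t)\cosh(t)}+2\coth(t)\Big)+\frac a{t^2}.\tag{6}$$
This formula shows that $\psi''\ge1$ and that $\psi''$ is decreasing. So $\psi'$ is concave, and we have the *tangent inequality*
$$\psi'(t)\le\psi'(u)+\psi''(u)(t-u)\qquad\text{for all }t,u>0.\tag{7}$$

The next two properties are standard; compare [2, Lemma 2.1] and [10, Lemma 2.1.2].

**Lemma 3.1.** For all $t,u>0$,

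(i) $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$;

(ii) $\psi(\sqrt{tu})\le\frac12\big(\psi(t)+\psi(u)\big)$.

*Proof.* Since $\psi''\ge1$, Taylor's formula at $1$ gives the lower bound in (i). Taylor's formula at $t$ gives the upper bound:
$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$
For (ii), note that $tk(t)$ is decreasing, because $t/\sinh(t)$ and $\coth^{p-1}(t)/\sinh(t)$ are. Hence $t\psi'(t)=t^2-a-tk(t)$ is increasing, which means that $\psi$ is a convex function of $\log t$. □

**Lemma 3.2.** We have $\psi''(1)\le\frac43(p+2)$. If $\delta\ge1$ and $\psi'(r)=-2\delta$, then
$$\psi''(r)\le12(p+2)\,\delta^{2\gamma}.$$

*Proof.* Let $0<t\le1$. Both $1/t$ and $1/(\sinh(t)\cosh(t))$ are at most $\coth(t)$, and $h(t)\ge1$. So (6) gives
$$\psi''(t)\le1+(p+1)h(t)\coth(t)\le(p+2)h(t)\coth(t).\tag{8}$$
Taking $t=1$ proves the first claim. For the second, $h(r)=r+2\delta\le3\delta$. Since $\cosh(r)\le\cosh(1)$, the last expression in (5) gives
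$$\Big(\frac{\coth(r)}{\coth(1)}\Big)^{p+1}\le\frac{k(r)}{k(1)}\le3h(r)\le9\delta.$$
As $p+1\ge2$, it follows that $\coth(r)\le4\delta^{1/(p+1)}$. Now take $t=r$ in (8). □

### 3.2. Growth behaviour

An update of $\mu$ replaces $v$ by $\beta v$, where $\beta=1/\sqrt{1-\theta}$. We bound its effect by comparing $\psi'$ with two straight lines. The first comparison is a familiar one in the KF literature. The second takes the place of [3, Theorem 3.2 and Lemmas 6.2–6.3].

**Lemma 3.3.** If $\Psi(v)\le\tau$, then $\Psi(\beta v)\le\Psi_0$, where
$$\Psi_0=\min\left\{\tau+\frac{\theta\,(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)},\ \ \frac{(p+2)(\theta\sqrt n+\sqrt{2\tau})^2}{1-\theta}\right\}.\tag{9}$$

*Proof.* For all $t>0$ we have $\psi'(t)\le t$, since $h>0$, and $\psi'(t)\le\psi''(1)(t-1)$, by (7). Integrating each inequality over $[v_i,\beta v_i]$ and summing, we get
$$\Psi(\beta v)\le\tau+\frac{\beta^2-1}2\|v\|^2\qquad\text{and}\qquad\Psi(\beta v)\le\tau+\frac{\psi''(1)}2\|\beta v-e\|^2.$$
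By Lemma 3.1(i), $\|v-e\|\le\sqrt{2\tau}$. Hence $\|v\|\le\sqrt n+\sqrt{2\tau}$, which gives the first bound. Since $0\le1-1/\beta\le\theta$, we also have
$$\|\beta v-e\|=\beta\,\|v-e+(1-1/\beta)e\|\le\beta(\sqrt{2\tau}+\theta\sqrt n)=:R.$$
Using $\tau\le\frac12R^2$ and Lemma 3.2, we obtain $\Psi(\beta v)\le\big(\frac12+\frac23(p+2)\big)R^2\le(p+2)R^2$. □

### 3.3. The step size

The decrease in the next lemma is the one obtained in [3, Section 4]. We derive it directly from (7).

**Lemma 3.4.** Let $\delta>0$ and $0<\alpha\le\bar\alpha$. A step of size $\alpha$ preserves strict feasibility, and the new scaled vector $v_+$ satisfies
$$\Psi(v_+)\le\Psi(v)-\frac{\alpha\delta^2}4.$$

*Proof.* Apply (7) with $t=v_i$ and $u=r$. By (4),
$$-\delta\le\psi'(v_i)\le-2\delta+\frac{v_i-r}{\bar\alpha},\qquad\text{so}\qquad v_i\ge r+\bar\alpha\delta\quad\text{for every }i.$$
Let $d$ be $d_x$ or $d_s$. Since $\|d\|\le\delta$ by (3), the segment from $v$ to $v+\alpha d$ lies in $[r,\infty)^n$. In particular, the new points $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$ are positive. The equality constraints are preserved by (2).

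On $[r,\infty)$ we have $\psi''\le\psi''(r)\le1/\alpha$, so Taylor's formula gives
$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\frac\alpha2\|d\|^2.$$
Finally, $v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}$. Lemma 3.1(ii) and (3) yield
$$\Psi(v_+)\le\frac{\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)}2\le\Psi(v)-\frac{\alpha\delta^2}2+\frac{\alpha\delta^2}4.\qquad\square$$

### 3.4. Iteration complexity

**Theorem 3.5.** Let $p\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n$. Run Algorithm 1 with the default step size (4), from a strictly feasible point with $\Psi(v)\le\tau$ for $\mu=1$. Then each outer iteration contains at most $96(p+1)\Psi_0^\gamma$ inner iterations, where $\Psi_0$ is given by (9). The algorithm stops at a strictly feasible point with $n\mu<\epsilon$ and $\Psi(v)\le\tau$, after at most
$$96(p+1)\,\Psi_0^{\frac{p+2}{2(p+1)}}\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil\tag{10}$$
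inner iterations in total.

*Proof.* At the start of an inner iteration $\Psi(v)>\tau\ge1$, so Lemma 3.1(i) gives $\delta^2\ge\Psi(v)>1$. By Lemmas 3.4 and 3.2, the step preserves strict feasibility and
$$\Psi(v)-\Psi(v_+)\ge\frac{\delta^{2-2\gamma}}{48(p+2)}\ge\frac{\Psi(v)^{1-\gamma}}{48(p+2)}.$$
As in [9, Proposition 2.2], we pass to the power $\Psi^\gamma$. By the concavity of $z\mapsto z^\gamma$,
$$\Psi(v)^\gamma-\Psi(v_+)^\gamma\ge\gamma\,\Psi(v)^{\gamma-1}\big(\Psi(v)-\Psi(v_+)\big)\ge\frac{\gamma}{48(p+2)}=\frac1{96(p+1)}.$$
The quantity $\Psi(v)^\gamma$ is nonnegative, and by Lemma 3.3 it is at most $\Psi_0^\gamma$ just after each update of $\mu$. This proves the first claim.

After $j\ge1$ updates, $n\mu=n(1-\theta)^j<n\exp(-\theta j)$. Hence there are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ outer iterations, and (10) follows. □

**Remark 3.6.** The proof works unchanged for any step sizes satisfying
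$$\frac1{12(p+2)\,\delta^{2\gamma}}\le\alpha\le\bar\alpha.$$
The left endpoint can be used without computing $r$.

## 4. CHOICE OF THE PARAMETERS

In this section $n\ge2$ and $0<\epsilon\le n/2$. Then $\frac1\theta\log\frac n\epsilon\ge\frac12$, so the rounding in (10) costs at most a factor of $2$.

### 4.1. Large and small updates

**Corollary 4.1.** In the setting of Theorem 3.5, with $n\ge2$, $\epsilon\le n/2$ and $\theta$ bounded away from $1$, the following bounds hold with constants independent of $p$.

(i) If $\tau=\mathcal O(n)$ and $\theta=\Theta(1)$, the number of iterations is $\mathcal O\big(p\,n^{\frac{p+2}{2(p+1)}}\log\frac n\epsilon\big)$. This is $\mathcal O(n^{3/4}\log\frac n\epsilon)$ for $p=1$, and $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ for $p=\max\{1,\frac12\log n-1\}$.

(ii) If $\tau=\mathcal O(1)$ and $\theta=\Theta(1/\sqrt n)$, the number of iterations is $\mathcal O\big(p^{3/2}\sqrt n\log\frac n\epsilon\big)$.

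*Proof.* In case (i), the first term in (9) is $\mathcal O(n)$. Moreover, $n^\gamma\le\exp(1)\sqrt n$ whenever $2(p+1)\ge\log n$. In case (ii), the second term in (9) is $\mathcal O(p)$, and $p^\gamma\le2\sqrt p$. □

Part (ii) implies the bound with $p^2$ stated in [5]. The exponent $3/2$ can also be read off from Table 8 of that paper.

### 4.2. Comparison of the constants

For $p=1$, Theorem 3.18 of [5] states the bound
$$364\,\widehat\Psi_0^{3/4}\,\frac1\theta\log\frac n\epsilon,\qquad\widehat\Psi_0=\frac{3\coth(1)+1}{1-\theta}\big(\theta\sqrt n+\sqrt{2\tau}\big)^2.$$
By (9), $\Psi_0\le\frac34\widehat\Psi_0$. Since $2\cdot192\cdot(3/4)^{3/4}<310$, this bound follows from (10).

The number of outer iterations is left unrounded in [5]. If it is rounded up, the comparison holds for all $n\ge1$ and $0<\epsilon<n$. Without rounding, some restriction such as $\epsilon\le n/2$ is necessary. Indeed, as $\epsilon\uparrow n$ the displayed bound tends to $0$, while one update of $\mu$ is still made and may require an inner iteration.

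For $p\ge2$, Section 4.1 of [5] bounds the number of inner iterations per update by
$$\left\lceil\frac{72\sqrt2\,(5+4p)(p+1)}{p+2}\right\rceil\widehat\Psi_0^{\,\gamma},$$
where $\widehat\Psi_0$ is either of
$$\frac{\theta n+2\tau+2\sqrt{2\tau n}}{2(1-\theta)},\qquad\frac{(p+2)\coth(1)}{1-\theta}\big(\theta\sqrt n+\sqrt{2\tau}\big)^2.$$
The first term in (9) equals $(\theta n+2\tau+2\theta\sqrt{2\tau n})/(2(1-\theta))$, and $\coth(1)>1$. So $\Psi_0$ is smaller than both quantities. Since $5+4p\ge3(p+2)$, the coefficient above is more than three times $96(p+1)$. These bounds therefore follow from Theorem 3.5 as well.

## 5. CONCLUSIONS AND REMARKS

The iteration bounds of [5] follow, for all $p\ge1$ at once, from two estimates. An update of $\mu$ leaves $\Psi^\gamma$ at most $\Psi_0^\gamma$, and each default step lowers $\Psi^\gamma$ by at least $1/(96(p+1))$. Comparing $\psi'$ with straight lines removes the constrained maximization, the inverse of $\psi$ and the worst-case step-size analysis from the proof.

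The algorithm is unchanged, so we refer to [5] for numerical tests. Those tests use a practical step-size rule, which neither their complexity theorem nor ours covers.

The proof of Lemma 3.4 uses only (3), the existence of $r$, exponential convexity, and the fact that $\psi''$ is positive and decreasing. It therefore justifies the default step size for any other KF with these properties.
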